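# DISAGGREGATION UNDER RANDOM DEMAND: A CONSTANT-FACTOR POLICY FOR THE MAKE-TO-STOCK QUEUE WITH COMPARABLE PRODUCTION TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Items with independent Poisson demands and linear holding and backlog costs share one machine. Production times are exponential, preemption is allowed, and there are no setups. We construct a policy from continuous knapsack problems with bounded variables. When the mean production times are equal, or within a fixed ratio of one another, its long-run average cost is within a constant factor of the optimum. The factor is large, but it is independent of the number of items, the demand rates, the costs, and the utilization (which must be below one). The construction also gives a formula for the optimal cost up to that factor.

## 1. INTRODUCTION

This paper gives a policy with a uniform performance guarantee for the following problem of sharing one machine among $n$ items:

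$$(M):\qquad z^*=\inf\ \limsup_{t\to\infty}\ \frac1t\,\mathbb E\int_0^t\sum_{j=1}^n\left[h_jx_j(s)^++b_jx_j(s)^-\right]ds .$$

The integer $x_j$ is the net inventory of item $j$, so $x_j^+$ is its stock and $x_j^-$ its backlog. Unit demands arrive in independent Poisson streams of rates $\lambda_j$. While the machine works on item $j$, it completes units at exponential rate $1/p_j$. It may switch items or idle at any moment without cost. The infimum is over all starting stocks and all nonanticipating policies, including randomized and history-dependent ones.

All the data $\lambda_j,p_j,h_j,b_j$ are positive. The *load* of item $j$ is $\rho_j=\lambda_jp_j$, and the load of a set of items is the sum of their loads. We assume that $\rho=\sum_j\rho_j<1$.

Problem (M) is known as the multiclass make-to-stock queue. It is a basic stochastic form of two applications that motivated the knapsack algorithm of Bitran and Hax [3].

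a) *Disaggregation.* Production hours are planned in the aggregate and then divided among items by a knapsack problem, for instance so as to equalize run-out times. Solving that problem exactly does not tell us how much is lost relative to the best joint control of all items.

b) *Buffer stocks under aggregate constraints.* The stock of one item also protects the others, because it lets the machine turn to them during a surge in demand. But the stock frees capacity only as fast as its own demand arrives. One must decide which items are to carry the common buffer.

Earlier work on (M) gives structural results, asymptotic results, and heuristics. Zheng and Zipkin [18] analyze two identical items. Ha [5] and de Véricourt, Karaesmen, and Dallery [15] partly characterize the optimal policy for two items. Wein [17] solves a heavy-traffic approximation in which stock is kept in the item cheapest to hold and shortages fall on the item cheapest to backlog. Index rules are developed in [12], [13], and [14], and large-deviation approximations in [1]. For a periodic-review model, Janakiraman, Nagarajan, and Veeraraghavan [7] prove that balancing rules are optimal in symmetric and limiting cases. Constant-factor policies are known for other inventory systems, including a single capacitated item [11] and one warehouse supplying many retailers [6]. We know of no earlier explicit policy for (M) whose guarantee is uniform in $n$, the demand rates, the costs, and $\rho$, even when all the $p_j$ are equal.

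To state the result, let

$$p=\max_jp_j,\qquad \sigma=\sum_j\rho_jp_j,\qquad \kappa=\rho p/\sigma .$$

Thus $\kappa$ is the longest mean production time divided by the load-weighted average, and $1\le\kappa\le p/\min_jp_j$. Let $G_j$ be geometric with $\mathbb P(G_j\ge k)=\rho_j^k$, and put

$$z_j=\min_{s\in\mathbb Z}\mathbb E\left[h_j(s-G_j)^++b_j(G_j-s)^+\right],\qquad z_0=\sum_{j=1}^nz_j .$$

The quantity $z_0$ is the optimal cost when every item has a machine to itself. Our algorithm produces a policy and an explicit number $U$ such that

$$z_0\le z^*\le\text{cost of the policy}\le U\le 4\cdot10^5\,z^*+515\,\kappa z_0. \tag{1}$$

For equal mean production times, this is a guarantee by an absolute constant. In general the spread $\kappa$ multiplies only the congestion-free cost $z_0$. We have not optimized the constants, and we do not know whether $\kappa$ can be removed.

The policy has an aggregate level, which is a priority queue with fixed class loads, and a detailed level, which decides which items supply the load of each class. The main difficulty is the lower bound. We must show that no policy gains more than a constant factor by using the same stock against fluctuations on many time scales.

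Several ingredients are borrowed. The separate roles of cheap stock and cheap backlog come from [17], and layered stock is familiar from rationing [16]. Lemmas 2 and 3 adapt Kingman's exponential bound [9] and the balance equations of last-come-first-served queues [8]. Bounding all policies through test functions is the method of [2] and [10]. The function $I_T$ used below resembles the aggregate measure for fleets of batteries in [4].

## 2. THE ALGORITHM

For $i=0,1,2,\dots$ define

$$u_i=2^i(1-\rho),\qquad \ell_i=\sigma/u_i .$$

Here $\ell_i$ is the natural size of the workload when the spare capacity is $u_i$. Let $L$ be the smallest $i\ge0$ with $\ell_i<256p$. Since $\sigma\le\rho p$,

$$u_ip\le\sigma/256\quad\text{and}\quad u_i\le\rho/256\qquad(i<L). \tag{2}$$

For every $i$ we also have

$$\sum_{k<i}u_k=u_i-(1-\rho)<u_i. \tag{3}$$

**The Algorithm**

Steps 1 and 2 are performed for each $i=0,\dots,L-1$.

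**Step 1.** Let $c_i$ be the smallest number such that the items with $b_j/p_j\le c_i$ have load at least $2u_i$.

**Step 2.** For a run-out time $T>0$, consider the knapsack problem

$$N_i(T):\quad H_i(T)=\min\Big\{\sum_jh_j(\lambda_jT+1)f_j:\ \sum_j\rho_jf_j=4u_i,\ 0\le f_j\le1\Big\}.$$

It is feasible by (2). Set $H_i(0)=0$. Let $\theta_i$ attain

$$\Gamma_i=\min_{\theta=0,1,2,\dots}\left[H_i(4\theta\ell_i/u_i)+3c_i\ell_ie^{-2\theta}\right], \tag{4}$$

and put $Y_i=4\theta_i\ell_i$ and $T_i=Y_i/u_i$.

If $\theta_i=0$, set $a_{ij}=0$ for all $j$. Otherwise take an optimal solution $f$ of $N_i(T_i)$ with at most one fractional component, and set

$$a_{ij}=\lceil\lambda_jT_i\rceil\ \text{ if }f_j=1,\qquad a_{ij}=\lfloor f_j\lambda_jT_i\rfloor\ \text{ if }f_j<1 .$$

**Step 3.** For each item let $q_j=\rho_j/(\rho_j+u_L)$, and let $s_j$ attain

$$U_j=\min_{s=0,1,2,\dots}\left[h_js+b_j(\rho_j/u_L)q_j^s\right].$$

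Put $U=\sum_jU_j+\sum_{i<L}\Gamma_i$.

**Step 4 (operation).** Start with $x_j=s_j+\sum_{i<L}a_{ij}$. Each demand creates an order for one unit of the item demanded. The order is placed on top of one of the stacks $0,1,\dots,L$. The machine always works on the top order of the highest-numbered nonempty stack, and it idles when there are no orders.

The *height* $V_i$ of stack $i$ is the sum of the mean production times of its orders. For $i<L$:

a) if $V_i<Y_i$, the stack *accepts* the items $j$ that have fewer than $a_{ij}$ orders in it;

b) if $V_i\ge Y_i$, it accepts the items with $b_j/p_j\le c_i$.

As a fixed function of the contents of the stacks, choose numbers $r_{ij}\ge0$ for $i<L$, positive only when stack $i$ accepts item $j$, such that

$$\sum_jr_{ij}=u_i\quad(i<L),\qquad \sum_{i<L}r_{ij}\le\rho_j\quad(j=1,\dots,n). \tag{5}$$

Put $r_{Lj}=\rho_j-\sum_{i<L}r_{ij}$. A new order for item $j$ goes to stack $i$ with probability $r_{ij}/\rho_j$.

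Thus a low-priority stack first delays orders that are backed by stock. Once it is high, it delays cheap items instead. Its total input load is the same in both cases. By (3) and (5), in every state,

$$\sum_{k=i}^L\sum_jr_{kj}=1-u_i\qquad(0\le i\le L). \tag{6}$$

We first show that the policy is well defined and costs at most $U$. We then compare $U$ with the cost of an arbitrary policy.

**Lemma 1:** System (5) always has a solution. If $n_j$ is the number of orders for item $j$ in stack $L$, the cost rate is at most

$$\sum_j\left[h_js_j+b_j(n_j-s_j)^+\right]+\sum_{i<L}\left[H_i(T_i)+c_i(V_i-Y_i)^+\right].$$

**Proof:** We claim that the items accepted by stack $i$ have load at least $2u_i$. In case b) this is the definition of $c_i$. In case a) we have $\theta_i\ge1$, so $Y_i\ge p$. At most one component was rounded down in Step 2, and therefore

$$\sum_j\min(p_ja_{ij},\rho_jT_i)\ge4u_iT_i-p\ge3Y_i .$$

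An item that is not accepted has at least $a_{ij}$ orders in the stack. Such items contribute at most $V_i<Y_i$ to this sum. The accepted items consequently have load at least $2Y_i/T_i=2u_i$.

Now solve (5) in the order $i=0,1,\dots$. By (3), the earlier stacks have used less than $u_i$ of load, so enough remains for stack $i$.

Call an order *covered* if it entered under a), and *uncovered* if it entered under b). Stack $i$ contains at most $a_{ij}$ covered orders for item $j$. Hence $x_j^-$ is at most $(n_j-s_j)^+$ plus the number of uncovered orders for $j$.

Every uncovered order in stack $i$ rests on orders of total height at least $Y_i$. The uncovered orders in that stack therefore have total height at most $(V_i-Y_i)^+$, and each has $b_j\le c_ip_j$. This bounds the backlog cost. For the holding cost, use $x_j^+\le s_j+\sum_ia_{ij}$ and $\sum_jh_ja_{ij}\le H_i(T_i)$. ∎

The contents of the stacks form a Markov chain. The total unfinished work is that of an $M/G/1$ queue with load $\rho<1$, so the empty state has a finite mean return time. Long-run averages therefore equal stationary expectations, to which the next two lemmas refer.

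**Lemma 2:** For $i<L$, we have $\mathbb E(V_i-Y_i)^+\le3\ell_ie^{-2\theta_i}$.

**Proof:** For the analysis, draw the exponential production time of each order when it arrives. Let $W$ be the total remaining production time in stacks $i,\dots,L$. While positive, $W$ decreases at rate one. Orders for item $j$ enter these stacks at rate $r_j/p_j$, where $r_j\le\rho_j$ and, by (6), $\sum_jr_j=1-u_i$.

Let $\alpha=1/(2\ell_i)$, so that $\alpha p\le1/512$. Then

$$\sum_j\frac{r_j}{1-\alpha p_j}\le1-u_i+\frac{\alpha\sigma}{1-\alpha p}\le1-\frac{u_i}3 .$$

The function $\psi(W)=e^{\alpha W}-\alpha W$ has $\psi'(0)=0$. In every state, including those with $W=0$, its drift is therefore

$$\alpha e^{\alpha W}\Big(\sum_j\frac{r_j}{1-\alpha p_j}-1\Big)+\alpha u_i\le\alpha u_i\Big(1-\frac{e^{\alpha W}}3\Big).$$

The expectations involved are finite, since $W(t)$ is at most the compound Poisson amount of work that has arrived by time $t$. Integrating the drift from the empty state and using $\psi\ge\psi(0)$ gives

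$$\int_0^t\mathbb Ee^{\alpha W(s)}ds\le3t.$$

Given the contents of the stacks, the remaining production times are exponential with their original means. So the conditional mean of $W$ is at least $V_i$, and Jensen's inequality gives $\mathbb Ee^{\alpha V_i}\le3$ in stationarity. Finally, $v^+\le e^{\alpha v}/(e\alpha)$ for all real $v$. Hence

$$\mathbb E(V_i-Y_i)^+\le(6/e)\,\ell_ie^{-\alpha Y_i}\le3\ell_ie^{-2\theta_i}.\qquad∎$$

**Lemma 3:** For all $k\ge0$, we have $\mathbb P(n_j\ge k)\le q_j^k$.

**Proof:** Read stack $L$ from the bottom as a word $\omega$ in the items, and let $\pi(\omega)$ be its stationary probability. Consider the set of states in which the word begins with $\omega j$. This set is entered only by an arrival of $j$ when the word is $\omega$. It is left only by a completion when the word is $\omega j$. Equating the two flows gives

$$\pi(\omega j)=\mathbb E\left[r_{Lj}\,\mathbf 1\{\text{the word is }\omega\}\right].$$

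Thus $\pi(\omega j)\le\rho_j\pi(\omega)$ and, by (6), $\sum_l\pi(\omega l)=(1-u_L)\pi(\omega)$.

A word with at least $k\ge1$ copies of $j$ arises in one of two ways. Either a letter is appended to such a word, or $j$ is appended to a word with exactly $k-1$ copies. Hence

$$\mathbb P(n_j\ge k)\le(1-u_L)\mathbb P(n_j\ge k)+\rho_j\mathbb P(n_j=k-1).$$

This rearranges to $\mathbb P(n_j\ge k)\le q_j\mathbb P(n_j\ge k-1)$. ∎

**Theorem 4:** The long-run average cost of the policy is at most $U$.

**Proof:** By Lemma 3,

$$\mathbb E(n_j-s_j)^+\le q_j^{s_j+1}/(1-q_j)=(\rho_j/u_L)q_j^{s_j}.$$

Take expectations in Lemma 1 and apply Lemma 2. ∎

We turn to the lower bound. Fix any policy of finite cost $z$, and let $e_j$ denote the $j$th unit vector.

**Lemma 5:** There is a probability distribution on pairs $(x,k)$, with $x\in\mathbb Z^n$ and $k$ an item or "idle", such that

$$\mathbb E\sum_j(h_jx_j^++b_jx_j^-)\le z \tag{7}$$

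and, for every function $\varphi$ on $\mathbb Z^n$ with bounded increments,

$$\mathbb E\sum_j\Big[\lambda_j\big(\varphi(x-e_j)-\varphi(x)\big)+\frac{\mathbf 1\{k=j\}}{p_j}\big(\varphi(x+e_j)-\varphi(x)\big)\Big]=0. \tag{8}$$

**Proof:** Average over $[0,t]$ the joint distribution of the inventory and the activity of the machine. These averages are tight as $t\to\infty$, because $z$ is finite and all cost coefficients are positive. Take a limit point. Fatou's lemma gives (7).

For bounded $\varphi$, the left side of (8) under the average over $[0,t]$ equals $\mathbb E[\varphi(x(t))-\varphi(x(0))]/t$, which tends to zero. For general $\varphi$, truncate its values to $[-N,N]$. Truncation does not enlarge increments, so dominated convergence applies as $N\to\infty$. ∎

From here through Theorem 10, expectations involving $x$ refer to this distribution.

**Lemma 6:**

a) We have $z_0\le z$, and $\mathbb Ex_j^->0$ for every $j$.

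b) We have $\sum_jU_j\le515\,\kappa z_0$.

**Proof:** a) Taking $\varphi=\mathbf 1\{x_j\ge s+1\}$ in (8) shows that the numbers

$$\nu(s)=\frac{\mathbb P(x_j=s)-\rho_j\mathbb P(x_j=s+1)}{1-\rho_j}$$

are nonnegative. They sum to one, and telescoping gives

$$\mathbb P(x_j=s)=\sum_{g\ge0}(1-\rho_j)\rho_j^g\,\nu(s+g).$$

Thus $x_j$ is distributed as $S-G_j$, where $S$ has law $\nu$ and is independent of $G_j$. Both assertions follow.

b) Let $s$ attain the minimum defining $z_j$; necessarily $s\ge0$. Then

$$z_j=h_js+\frac{\rho_j}{1-\rho_j}\left[(h_j+b_j)\rho_j^s-h_j\right].$$

The bracket is the cost at $s-1$ minus the cost at $s$, so it is nonnegative. Hence $h_js\le z_j$. Also $b_j\rho_j^{s+1}\le b_j\mathbb E(G_j-s)^+\le z_j$.

Let $N=\lceil1/u_L\rceil$. Then $q_j^{-N}=(1+u_L/\rho_j)^N\ge1/\rho_j$. Using the candidate $Ns$ in Step 3 gives

$$U_j\le Nh_js+b_j\rho_j^{s+1}/u_L\le(1+2/u_L)z_j .$$

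By the definition of $L$, we have $u_L>\rho/(256\kappa)$, and also $u_L\ge1-\rho$. Therefore $1/u_L\le256\kappa+1$, and $1+2/u_L\le515\kappa$. ∎

It remains to bound $\sum_i\Gamma_i$. For $i<L$ define

$$w_i=\frac{\ell_i}{256},\qquad A_i=\{j:b_j/p_j\ge c_i\},\qquad\beta_i=\mathbb E\sum_{j\in A_i}p_jx_j^- .$$

Then $w_i\ge p$. By the minimality of $c_i$, the set $A_i$ is nonempty and its complement has load less than $2u_i$. The $c_i$ are nondecreasing, and the $\beta_i$ are positive and nonincreasing.

For $T>0$ put

$$I_T(x)=\sum_j\min(p_jx_j^+,\rho_jT),\qquad F_T(y)=\mathbb E(y-I_T)^+ .$$

The quantity $I_T$ is the stock, in machine hours, that mean demand would consume within time $T$. Note that $F_T(y)=\int_0^y\mathbb P(I_T\le t)\,dt$ for $y\ge0$. The next lemma limits how fast any policy can make the lower tail of $I_T$ decay.

**Lemma 7:** Suppose that $i<L$, $w_i\le48u_iT$, and $0\le y\le48u_iT$. Then

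$$\mathbb P(I_T\le y)\le\max\{F_T(y),\,6\beta_i\}/w_i .$$

**Proof:** Drop the subscripts $i$ and $T$. Let $B=\sum_{j\in A}p_jx_j^-$ and $X=I-B$. Adding one unit of item $j$ raises $X$ by an amount in $[0,p_j]$.

Call $j$ *exposed* in state $x$ if $j\in A$ and $x_j\le\lambda_jT$. A demand for an exposed item lowers $X$ by exactly $p_j$. Each item with $x_j>\lambda_jT$ contributes $\rho_jT$ to $I$. So the unexposed items have load at most $2u+I/T$. Since $1-\rho\le u$, the exposed items have load at least $1-3u-I/T$.

Let

$$D=y+2w,\qquad g(\xi)=\min\{(y-\xi)^+,D\},\qquad\Phi(\xi)=\int_\xi^\infty g(t)\,dt .$$

The function $\Phi$ is convex, nonincreasing, and Lipschitz. We apply (8) to $\varphi(x)=\Phi(X(x))$. The production terms together are at least $-g(X)$. The demand term of an unexposed item is nonnegative, and that of an exposed item $j$ is at least $\rho_jg(X)$.

More is true on the event $\Omega=\{I\le y,\ B\le w\}$. There $[X-p_j,X]\subseteq[-2w,y]$, an interval on which $g$ has slope $-1$. So the demand term of an exposed item equals $\rho_jg(X)+\rho_jp_j/2$. On $\Omega$ the unexposed load is at most $50u$, and (2) gives

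$$\sum_{j\text{ exposed}}\rho_jp_j\ge\sigma-50up\ge0.8\,\sigma .$$

It follows from (8) that

$$0.4\,\sigma\,\mathbb P(\Omega)\le\mathbb E\left[(3u+I/T)\,g(X)\right]. \tag{9}$$

We have $g(X)\le(y-I)^++B$. Moreover, $g(X)>0$ implies $I<y+B$, so $Ig(X)\le yg(X)+DB$. The hypotheses give $y/T\le48u$ and $D/T\le144u$. Hence the right side of (9) is at most

$$51u\,(F(y)+\beta)+144u\beta .$$

Since $\sigma=256uw$, we obtain $\mathbb P(\Omega)\le(F(y)/2+2\beta)/w$. Adding Markov's bound $\mathbb P(B>w)\le\beta/w$ gives

$$\mathbb P(I\le y)\le\frac{F(y)+6\beta}{2w},$$

which proves the lemma. ∎

We now choose a candidate for each minimization (4). Let

$$m_i=\max\left\{0,\left\lfloor\ln\frac{w_i}{12\beta_i}\right\rfloor\right\},\qquad \tau_i=\frac{m_iw_i}{48u_i}.$$

Call $i$ *active* if $m_i\ge1$. For active $k$, let $Q_k$ be the set of active $i$ with $\tau_i\le\tau_k$. The following lemma shows that the stock requirements of different scales add.

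**Lemma 8:** For each active $k$, with probability at least $1/2$,

$$I_{\tau_k}(x)\ge12\sum_{i\in Q_k}u_i\tau_i. \tag{10}$$

**Proof:** Put $T=\tau_k$ and $F=F_T$. Let $y^*$ be the smallest $y$ with $\mathbb P(I_T\le y)\ge1/2$. Then also $\mathbb P(I_T\ge y^*)\ge1/2$. Every $i\in Q_k$ satisfies

$$w_i\le m_iw_i=48u_i\tau_i\le48u_iT. \tag{11}$$

Let $Q'$ consist of the $i\in Q_k$ with $48u_iT\ge y^*$, and let $Q''$ consist of the others.

For $i\in Q'$, Lemma 7 applies throughout $[0,y^*]$. At $y^*$ it gives $\max\{F(y^*),6\beta_i\}\ge w_i/2$. Since $i$ is active, $6\beta_i<w_i/2$, and so $F(y^*)\ge w_i/2$.

The function $F$ is Lipschitz and nondecreasing, with $F(0)=0$. Therefore the interval

$$R_i=\{y\in[0,y^*]:6\beta_i\le F(y)\le w_i/2\}$$

satisfies

$$\int_{R_i}\frac{F'(y)}{F(y)}\,dy=\ln\frac{w_i}{12\beta_i}\ge m_i .$$

Lemma 7 gives $w_iF'/F\le1$ almost everywhere on $R_i$. Since $w_{i+1}=w_i/2$, any sum of distinct $w_i$ is at most twice its largest term. Consequently,

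$$\sum_{i\in Q'}m_iw_i\le\int_{\bigcup_{i\in Q'} R_i}\frac{F'(y)}{F(y)}\sum_{i\in Q':\,y\in R_i}w_i\ dy\le2y^* .$$

For $i\in Q''$, the numbers $48u_iT$ are distinct terms of a doubling sequence, and all are below $y^*$. By (11), $\sum_{i\in Q''}m_iw_i\le2y^*$.

Adding the two bounds gives $48\sum_{i\in Q_k}u_i\tau_i\le4y^*$. So (10) holds whenever $I_T\ge y^*$. ∎

Inequality (10) concerns aggregate stock. We next divide that stock into feasible solutions of the separate knapsack problems.

**Lemma 9:** We have

$$\sum_{k\text{ active}}H_k(\tau_k)\le8\,\mathbb E\sum_jh_jx_j^+ .$$

**Proof:** Fix $x$, and let $Z(x)$ be the set of active $k$ that satisfy (10). By Lemma 8 it suffices to prove

$$\sum_{k\in Z(x)}H_k(\tau_k)\le4\sum_jh_jx_j^+. \tag{12}$$

Call item $j$ *long* for $k$ if $x_j>\lambda_j\tau_k$, and *short* for $k$ if $1\le x_j\le\lambda_j\tau_k$. Then

$$I_{\tau_k}(x)=\tau_k\sum_{j\text{ long}}\rho_j+\sum_{j\text{ short}}p_jx_j .$$

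We divide $Z(x)$ into two groups.

a) The first group consists of the $k$ whose long items have load at least $8u_k$. Process it in increasing order of $k$. Choose $f_{kj}\ge0$, supported on the long items for $k$, so that

$$\sum_j\rho_jf_{kj}=4u_k,\qquad\sum_kf_{kj}\le1 .$$

This is possible because, by (3), the earlier indices have used less than $4u_k$ of load. Each $f_k$ is feasible in $N_k(\tau_k)$. A long item has $x_j\ge1$, and hence $\lambda_j\tau_k+1\le2x_j$. The total cost of these solutions is at most $2\sum_jh_jx_j^+$.

b) For every remaining $k\in Z(x)$, inequality (10) and the fact that $k\in Q_k$ give

$$\sum_{j\text{ short}}p_jx_j\ge4\sum_{i\in Q_k}u_i\tau_i .$$

Process these indices in nondecreasing order of $\tau_k$. Choose $t_{kj}\ge0$, supported on the short items for $k$, so that

$$\sum_jp_jt_{kj}=4u_k\tau_k,\qquad\sum_kt_{kj}\le x_j^+ .$$

This is possible because all the earlier indices belong to $Q_k$. The vector $f_{kj}=t_{kj}/(\lambda_j\tau_k)$ is feasible in $N_k(\tau_k)$. A short item has $\lambda_j\tau_k\ge1$, and hence $(\lambda_j\tau_k+1)f_{kj}\le2t_{kj}$. The total cost is again at most $2\sum_jh_jx_j^+$.

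Adding the two groups proves (12). ∎

**Theorem 10:** For every instance of (M), the policy and the number $U$ satisfy (1). In particular, both the cost of the policy and $U$ lie between $z^*$ and $Kz^*$, where $K=4\cdot10^5+515\kappa$. If the mean production times are equal, $K$ is an absolute constant.

**Proof:** Use $\theta=m_i$ in (4).

For active $i$, we have $4m_i\ell_i/u_i=49152\,\tau_i$. Also $H_i(aT)\le aH_i(T)$ for $a\ge1$. By Lemma 9, the first terms in (4) sum to at most

$$393216\ \mathbb E\sum_jh_jx_j^+. \tag{13}$$

For the second terms, the definition of $m_i$ and the inequality $12e<33$ give $e^{-m_i}\le\min\{1,33\beta_i/w_i\}$. Hence

$$3c_i\ell_ie^{-2m_i}\le768\,c_i\min\{w_i,(33\beta_i)^2/w_i\}.$$

For any $d>0$, summing two geometric series shows that $\sum_i\min\{w_i,d^2/w_i\}\le4d$. Write $c_i=\sum_{k\le i}(c_k-c_{k-1})$ with $c_{-1}=0$, and recall that $\beta_i\le\beta_k$ for $i\ge k$. Then

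$$\begin{aligned}\sum_{i<L}3c_i\ell_ie^{-2m_i}&\le768\sum_{k<L}(c_k-c_{k-1})\sum_{k\le i<L}\min\{w_i,(33\beta_k)^2/w_i\}\\&\le101376\sum_{k<L}(c_k-c_{k-1})\beta_k\\&\le101376\ \mathbb E\sum_jb_jx_j^- .\end{aligned}\tag{14}$$

The last step holds because $\sum_{k:\,j\in A_k}(c_k-c_{k-1})\le b_j/p_j$ for each item.

By (7), (13), and (14), we have $\sum_i\Gamma_i\le4\cdot10^5z$. The $\Gamma_i$ do not depend on the policy chosen for comparison, so $z$ may be replaced by $z^*$. Theorem 4 and Lemma 6 complete the proof. ∎

We end this section with the version in which stock and service targets are given instead of costs. Since $K$ does not depend on the costs, the guarantee can be met for all items at once.

**Theorem 11:** In the system of (M), suppose that some policy has long-run mean stock at most $S_j$ and long-run mean backlog at most $B_j$ for each item. Let $K=4\cdot10^5+515\kappa$ and $\varepsilon>0$. There is a lottery over finitely many policies of the form in Step 4, drawn once at time zero, under which these means are at most $KS_j+\varepsilon$ and $KB_j+\varepsilon$.

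**Proof:** Each positive cost vector yields a policy, and hence a vector of $2n$ mean stocks and backlogs. Let $C$ be the closure of the set of vectors that are componentwise at least some convex combination of these. It suffices to show that $v=K(S,B)$ belongs to $C$.

If it does not, strict separation gives a nonnegative vector $(h,b)$ with

$$(h,b)\cdot v<\inf_{v'\in C}(h,b)\cdot v' .$$

Since $C$ lies in the nonnegative orthant, the inequality persists when all components of $(h,b)$ are raised slightly. For these positive costs, Theorem 10 supplies a point of $C$ whose cost is at most $Kz^*\le(h,b)\cdot v$. This is a contradiction. ∎

## 3. COMPUTATIONAL REMARKS

Each problem $N_i(T)$ is solved by sorting the ratios $h_j(\lambda_jT+1)/\rho_j$. There are $L\le\log_2(1/(1-\rho))$ indices $i$.

Only a few values of $\theta$ need be tried. Let $\eta=\min_jh_j/p_j$. Raising $\theta$ by one increases the first term of (4) by at least $16\eta\ell_i$, and it decreases the second by less than $3c_i\ell_ie^{-2\theta}$. So the search can stop once $c_ie^{-2\theta}\le\eta$. In Step 3, $s_j$ can be taken as the smallest $s\ge0$ with $b_jq_j^{s+1}\le h_j$.

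Counting logarithms, exponentials, and rounding as single operations, the policy and $U$ are therefore computed in

$$O\left(n\log(2n)\cdot\log\frac2{1-\rho}\cdot\log\Big(2+\frac{\max_jb_j/p_j}{\eta}\Big)\right)$$

operations. No dynamic program on $\mathbb Z^n$ is needed.

The formula for $U$ has a simple reading. The term $+1$ in $N_i(T)$ charges for stocking a whole unit of a slow-moving item. If that term is dropped, $\Gamma_i$ is within constant factors of

$$\ell_i\,\eta_i\ln(1+c_i/\eta_i),$$

where $\eta_i$ is the average of $h_j/p_j$ over the cheapest $4u_i$ of load. This is the newsvendor cost of an exponential workload with mean $\ell_i$. The heavy-traffic solution in [17] has one term of this form, built from the cheapest items. Here there is a term for every doubling of the spare capacity, built from the cheapest items that together have enough demand to absorb fluctuations at that scale.

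An example shows why it is not enough to divide the aggregate shortfall in fixed proportions. Take two items with $p_j=1$ and $\lambda_j=\rho/2$, and let

$$h_1=1,\qquad b_1=e^R,\qquad h_2=b_2=R\ge2 .$$

Then $c_i=R$, and using item 1 alone gives $H_i(T)\le4u_iT+8u_i/\rho$. The $U_j$ stay bounded as $\rho\to1$. Choosing $\theta=\lceil\ln R\rceil$ in (4) yields

$$\limsup_{\rho\to1}\,(1-\rho)U\le32\lceil\ln R\rceil+6 .$$

Now consider a base-stock rule under which the two stationary numbers of outstanding orders, multiplied by $1-\rho$, converge in law to $(aZ,(1-a)Z)$, where $Z$ is exponential with mean one. First-come-first-served has $a=1/2$, and the two static priority rules have $a=0$ and $a=1$. The minimum newsvendor cost of $Z$ is $h\ln(1+b/h)$. Whatever base stocks are used, Fatou's lemma shows that the scaled cost has lower limit at least

$$a\ln(1+e^R)+(1-a)R\ln2\ge R\ln2 .$$

Such rules lose a factor of order at least $R/\ln R$, even with two items and equal production times.

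We report no numerical experiments. The constant in (1) establishes uniformity and is too large to serve as a practical error estimate.
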